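# A Short Proof of Convergence for the Gaussian Particle Flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian Particle Flow of Galy-Fajou, Perrone and Opper fits a Gaussian to a target by moving finitely many particles. Its main guarantee is that $D+1$ particles recover a $D$-dimensional Gaussian target exactly and exponentially fast. We prove this from one matrix identity and the inequality $s+1/s\ge2$. In an eigenbasis of the current covariance, every entry of the error in the precision matrix is damped at rate at least 2. The Frobenius norm of this error therefore contracts by $e^{-2t}$, for every Gaussian target and every nondegenerate initialization. The argument uses no free energy, linearization at equilibrium or commutativity assumption, and it covers the discrete algorithm with an explicit learning rate. A separate short argument proves the low-rank theorem for fewer particles.

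**Keywords:** variational inference; Gaussian; particle flow; precision matrix

## 1. Introduction

Particle methods replace an intractable distribution by a finite cloud of interacting points. A basic test of such a method is whether it recovers a Gaussian. For the *Gaussian Particle Flow* **(GPF)**, Galy-Fajou, Perrone and Opper [1] state that $D+1$ particles suffice (their Theorem 1) and that convergence is exponential (their Theorem 2). With fewer particles, part of the spectrum of the target covariance is recovered (their Theorem 3).

The difficulty is that the empirical covariance obeys a nonlinear equation and need not commute with the target covariance. Earlier arguments either assume that the two commute or control the error indirectly, through the free energy. Can the error be estimated directly?

In this paper, we show that it can, provided that it is measured on the precision matrix. The proof of the main result, Theorems 1 and 2, rests on Equation (6) below. For completeness, we also prove Theorem 3. No result of [1] is assumed.

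## 2. Related Work

Gaussian variational inference approximates a density $p\propto e^{-\varphi}$ by minimizing, over $q=\mathcal N(m,C)$, the free energy

$$\mathcal F[q]=\mathbb E_q[\varphi]-\tfrac12\log\det C .$$

GPF evaluates the expectation on particles. When $C$ is singular, the *regularized free energy* $\widetilde{\mathcal F}$ of [1] replaces $\det C$ by the product of the nonzero eigenvalues.

### 2.1. The Original Analysis

Appendices E and G of [1] identify the fixed points for Gaussian targets. Appendix F computes the trace of the precision matrix and derives continuous-time convergence from the decay of the free energy. The discrete iteration is not analyzed there.

Three ideas are taken from that paper and rederived here: differentiating $C^{-1}$, the trace bound (4), and comparing the values of $\widetilde{\mathcal F}$ at low-rank fixed points.

### 2.2. SVGD with Bilinear Kernels

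GPF is *Stein Variational Gradient Descent* **(SVGD)** with a centered bilinear kernel [1]. Liu and Wang [2] showed that nondegenerate fixed points of linear SVGD match the mean and covariance of a Gaussian target.

The closest later work is by Liu, Ghosal, Balasubramanian and Pillai [3]. For centered Gaussians, they obtain the continuous-time rate $O(e^{-2t})$. When the initial and target covariances commute, they also give a closed-form solution and a discrete-time theorem, which allows larger steps than ours.

Stein and Li [4] extend results of [3] to more general bilinear kernels. Weighted versions of the factors $c_i/c_j+c_j/c_i$ used below appear in their linearization at equilibrium. Balasubramanian, Banerjee and Korba [5] use the closed moment equations to study propagation of chaos.

### 2.3. Related Approaches

Passing to the precision matrix is standard for the Kalman–Wasserstein and Fisher–Rao flows, where it makes the covariance equation linear [6,7]. For GPF the equation remains nonlinear. The low-rank argument follows the usual Lyapunov method, familiar from principal-subspace flows of Oja type [8].

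## 3. Gaussian Particle Flow for Gaussian Targets

The target is $\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_D>0$. We write $\Lambda=\Sigma^{-1}$ and $\varphi(x)=\frac12(x-\mu)^\top\Lambda(x-\mu)$. Throughout, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ is the associated Frobenius norm, which is submultiplicative.

### 3.1. Particle Dynamics

Particles $x_1,\dots,x_N\in\mathbb R^D$ have mean $m=\frac1N\sum_i x_i$ and covariance $C=\frac1N\sum_i(x_i-m)(x_i-m)^\top$. They are initially drawn independently from a nondegenerate Gaussian, so $C_0$ has rank $\min(N-1,D)$ almost surely. We assume this rank, and use nothing else about the initialization.

With $g_j=\nabla\varphi(x_j)$ and learning rates $\alpha,\eta$, one step of GPF ([1], Algorithm 2) is

$$x_i^+=x_i-\frac{\alpha}{N}\sum_j g_j+\eta A(x_i-m),\qquad A=I-\frac1N\sum_j g_j(x_j-m)^\top. \tag{1}$$

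Since $g_j=\Lambda(x_j-\mu)$, we have $A=I-\Lambda C$, and

$$m^+-\mu=(I-\alpha\Lambda)(m-\mu),\qquad C^+=(I+\eta A)\,C\,(I+\eta A)^\top. \tag{2}$$

The continuous-time limit is $\dot x_i=-\Lambda(m-\mu)+A(x_i-m)$, which gives

$$\dot m=-\Lambda(m-\mu),\qquad \dot C=AC+CA^\top. \tag{3}$$

Expanding $\operatorname{tr}[(C-\Sigma)\Lambda(C-\Sigma)]\ge0$ gives a bound that will keep the particles from escaping:

$$\operatorname{tr}(AC)=\operatorname{tr}C-\operatorname{tr}(C\Lambda C)\le\operatorname{tr}\Sigma-\operatorname{tr}C. \tag{4}$$

### 3.2. From the Covariance to the Precision Error

Suppose that $C$ is nonsingular, and put $\Delta=C^{-1}-\Lambda$. Then $A=\Delta C$. Hence (3) gives $\dot\Delta=-C^{-1}\dot CC^{-1}=-L$, where

$$L:=C^{-1}A+A^\top C^{-1}=C^{-1}\Delta C+C\Delta C^{-1}. \tag{5}$$

In an orthonormal basis in which $C=\operatorname{diag}(c_1,\dots,c_D)$, this reads

$$\boxed{\,L_{ij}=\Big(\frac{c_i}{c_j}+\frac{c_j}{c_i}\Big)\Delta_{ij}.\,} \tag{6}$$

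The factor in parentheses equals 2 on the diagonal and is at least 2 everywhere. Therefore

$$\operatorname{tr}L=2\operatorname{tr}\Delta,\qquad\langle\Delta,L\rangle\ge2\|\Delta\|^2. \tag{7}$$

Both statements are independent of the basis, so no eigenvector ever has to be differentiated.

### 3.3. Convergence and Fixed Points

For $N\ge D+1$, define

$$R=\max\{\operatorname{tr}C_0,\,2\operatorname{tr}\Sigma\},\qquad b=\|\Lambda\|+\|\Delta_0\|,\qquad\kappa=Rb .$$

**Theorem 1.** *Let $N\ge D+1$, and run (1) with learning rates $0<\alpha_n\le\sigma_D$ and $0<\eta_n\le1/(8\kappa^2)$. Then every $C_n$ is nonsingular, and*

$$\|m_{n+1}-\mu\|\le(1-\alpha_n/\sigma_1)\|m_n-\mu\|,\qquad\|C_{n+1}^{-1}-\Lambda\|\le(1-\eta_n)\|C_n^{-1}-\Lambda\|.$$

*In particular, $m_n\to\mu$ and $C_n\to\Sigma$ whenever $\sum\alpha_n=\sum\eta_n=\infty$. For constant learning rates, the convergence is geometric.*

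**Proof.** See Appendix A. □

**Theorem 2.** *Let $N\ge D+1$. The continuous-time flow exists for all $t\ge0$, its covariance stays nonsingular, and*

$$\begin{aligned}
m_t-\mu&=e^{-\Lambda t}(m_0-\mu),\\
\operatorname{tr}(C_t^{-1}-\Lambda)&=e^{-2t}\operatorname{tr}(C_0^{-1}-\Lambda),\\
\|C_t^{-1}-\Lambda\|&\le e^{-2t}\,\|C_0^{-1}-\Lambda\|.
\end{aligned}$$

**Proof.** See Appendix B. □

The two equalities are Theorem 2 of [1]. The inequality strengthens it by controlling the whole matrix, whereas errors of opposite sign can cancel in the trace. The trace equality shows that the exponent 2 is optimal.

**The low-rank case $N<D+1$**

**Theorem 3.** *Let $N\le D$. There is an $\eta_*>0$, depending on $\Sigma$ and $C_0$, with the following property. If $0<\alpha_n\le\sigma_D$, $0<\eta_n\le\eta_*$ and $\sum\alpha_n=\sum\eta_n=\infty$, then $m_n\to\mu$, every $C_n$ has rank $N-1$, and its nonzero eigenvalues converge to $N-1$ of the eigenvalues of $\Sigma$, counted with multiplicity. The same conclusions hold in continuous time.*

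*Among configurations with covariance of rank $N-1$, the function $\widetilde{\mathcal F}$ attains a global minimum, and every minimizer has nonzero eigenvalues $\sigma_1,\dots,\sigma_{N-1}$.*

**Proof.** See Appendix C. □

### 3.4. Comparison with Earlier Proofs

The two equalities in Theorem 2 already have short proofs in [1]. The simplification concerns the convergence of the covariance itself.

In ([1], Appendix F.4), that step combines the dissipation formula for the free energy, a logarithmic bound on the eigenvalues of the nonsymmetric matrix $I-\Lambda C$, three trace inequalities, the formula for $\operatorname{tr}C_t^{-1}$ and Grönwall's lemma. The resulting exponent depends on the target and is at most $2/D^2$. A separate expansion at equilibrium ([1], Appendix F.5) is needed to reach the asymptotic exponent 4.

Equation (7) replaces this chain and gives the sharp exponent at all times. Indeed, $\Sigma-C=C\Delta\Sigma$, and $\|C_t\|\le\operatorname{tr}C_t\le R$ by Appendix B. Thus

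$$\|C_t-\Sigma\|\le R\,\|\Sigma\|\,\|\Delta_0\|\,e^{-2t}.$$

The decay of the free energy is now a consequence. Applying $-\log u\le1/u-1$ to the eigenvalues of $\Lambda C_t$ gives

$$\mathrm{KL}\big[\mathcal N(\mu,C_t)\,\|\,\mathcal N(\mu,\Sigma)\big]\le\tfrac12\langle\Delta_t,\Sigma-C_t\rangle\le\tfrac12R\,\|\Sigma\|\,\|\Delta_0\|^2e^{-4t}.$$

Relative to [3], the bounds are explicit without commutativity, in both continuous and discrete time. This comparison rests on the results of [3] as recalled and as summarized in [4,5], not on a line-by-line reading of its proofs.

For Theorem 3, the one-line gradient (A3) replaces the calculation with moving projectors in ([1], Appendix D).

## 4. Examples

The statements in [1] leave three kinds of hypothesis implicit. None can be dropped.

**Initialization.** By (2), the rank of $C$ never increases. Exact recovery therefore requires a nonsingular $C_0$, and hence at least $D+1$ particles.

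**Learning rate.** Take $D=1$, $\Sigma=1$ and $C_0=1+1/\eta$, a threshold that also appears in [3]. Then $1+\eta A=0$, and the particles collapse permanently in one step. The admissible learning rate must therefore depend on $C_0$.

**Rank of the minimizer.** Take $\Sigma=I$. The minimum of $\widetilde{\mathcal F}$ at rank $r$ is $r/2$, so lowering the rank lowers the minimum. The minimization in Theorem 3 must be at fixed rank, as it is in ([1], Appendix G).

## 5. Discussion

For Gaussian targets, exact recovery and its target-independent rate both follow from (6). The diagonal entries give the trace formula of [1]. The off-diagonal entries, which measure the failure of $C$ and $\Sigma$ to commute, are damped at least as fast. We have not optimized the learning rate in Theorem 1. As in [1], Theorem 3 identifies the global minimizers but does not assert that a given trajectory reaches one.

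## Appendix A. Proof of Theorem 1: Exact Recovery with $D+1$ Particles

The eigenvalues of $I-\alpha_n\Lambda$ lie in $[0,1-\alpha_n/\sigma_1]$. By (2), this proves the bound on the mean, for any $N$.

For the covariance, we show by induction that $C$ is nonsingular, $\operatorname{tr}C\le R$ and $\|\Delta\|\le\|\Delta_0\|$. These conditions hold initially, and they imply

$$\|C\|\le R,\qquad\|C^{-1}\|\le b,\qquad c_i/c_j\le\kappa,\qquad\|A\|\le R\|\Delta\|\le\kappa .$$

In particular, $\kappa\ge1$ and $\eta\kappa\le1/8$. So $I+\eta A$ is invertible, and hence so is $C^+$. By (2) and (4),

$$\operatorname{tr}C^+\le(1-2\eta)\operatorname{tr}C+2\eta\operatorname{tr}\Sigma+\eta^2\kappa^2R\le(1-\eta+\eta^2\kappa^2)R\le R .$$

Now expand both outer factors of $(C^+)^{-1}=(I+\eta A^\top)^{-1}C^{-1}(I+\eta A)^{-1}$ in geometric series. By (5), the first-order term is $-\eta L$, and there are $k+1$ terms of order $k$. Hence $\Delta^+=\Delta-\eta L+E$, where

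$$\|E\|\le b\sum_{k\ge2}(k+1)(\eta\|A\|)^k\le8b\,\eta^2\|A\|^2\le8\kappa^2\eta^2\|\Delta\|\le\eta\|\Delta\|. \tag{A1}$$

Here we used $\eta\|A\|\le\frac12$, $\sum_{j\ge0}(j+3)2^{-j}=8$ and $\|A\|^2\le\kappa R\|\Delta\|$.

By (6), passing from $\Delta$ to $\Delta-\eta L$ multiplies each entry, in an eigenbasis of $C$, by a number in $[1-2\kappa\eta,\,1-2\eta]\subset[0,\,1-2\eta]$. Together with (A1), this gives $\|\Delta^+\|\le(1-\eta)\|\Delta\|$ and closes the induction.

Finally, $\|C_n-\Sigma\|=\|C_n\Delta_n\Sigma\|\le R\|\Sigma\|\|\Delta_n\|$, which gives the convergence statements. □

## Appendix B. Proof of Theorem 2: Rates in Continuous Time

The particle equation is polynomial, so it has a unique local solution. The formula for $m_t$ follows from (3). By (3) and (4), $\frac{d}{dt}\operatorname{tr}C\le2(\operatorname{tr}\Sigma-\operatorname{tr}C)$, so $\operatorname{tr}C_t\le R$. The particles are thus bounded, and the solution is global.

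The deviations $x_i-m$ all solve the linear equation $\dot z=A_tz$, whose solution operator is invertible. They therefore continue to span $\mathbb R^D$, and $C_t$ stays nonsingular.

Since $\dot\Delta=-L$, Equation (7) gives

$$\frac{d}{dt}\operatorname{tr}\Delta=-2\operatorname{tr}\Delta,\qquad\frac{d}{dt}\|\Delta\|^2=-2\langle\Delta,L\rangle\le-4\|\Delta\|^2 .$$

So $e^{2t}\operatorname{tr}\Delta_t$ is constant and $e^{4t}\|\Delta_t\|^2$ is nonincreasing. □

## Appendix C. Proof of Theorem 3: Low-Rank Limits ($N\le D$)

The mean converges as in Appendices A and B. This settles $N=1$, so let $r=N-1\ge1$.

### Appendix C.1. The Free Energy in a Factor of the Covariance

Write $C_0=Z_0Z_0^\top$ with $Z_0\in\mathbb R^{D\times r}$ of rank $r$, and set

$$Z_{n+1}=Z_n+\eta_nV(Z_n),\qquad V(Z)=Z-\Lambda ZG,\qquad G=Z^\top Z .$$

Since $V(Z)=(I-\Lambda ZZ^\top)Z$, Equation (2) gives $C_n=Z_nZ_n^\top$ for all $n$.

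On the open set $U$ of $D\times r$ matrices of rank $r$, the eigenvalues $c_1,\dots,c_r$ of $G$ are the nonzero eigenvalues of $ZZ^\top$. Thus

$$\widetilde{\mathcal F}=\varphi(m)+\Phi(Z),\qquad\Phi(Z)=\tfrac12\operatorname{tr}(Z^\top\Lambda Z)-\tfrac12\log\det G, \tag{A2}$$

and

$$\nabla\Phi=\Lambda Z-ZG^{-1}=-VG^{-1}. \tag{A3}$$

We have $\Phi\ge\frac12\sum_i(c_i/\sigma_1-\log c_i)$. Each summand is bounded below and tends to infinity as $c_i\to0$ or $c_i\to\infty$. Hence $K=\{Z\in U:\Phi(Z)\le\Phi(Z_0)\}$ is compact.

### Appendix C.2. Fixed Points and the Global Minimum

By (A3), a point $Z\in U$ is critical exactly when $V(Z)=0$, that is, when $\Sigma Z=ZG$. In that case the columns of $Z$ are a basis of a $\Sigma$-invariant subspace, on which $\Sigma$ has matrix $G$. The spectrum of $G$ is then $(\sigma_i)_{i\in S}$ for a set $S$ of $r$ indices. Moreover, $\Lambda Z=ZG^{-1}$ gives $Z^\top\Lambda Z=I_r$, so

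$$\Phi(Z)=\frac r2-\frac12\sum_{i\in S}\log\sigma_i .$$

Every $S$ occurs: take the columns $\sqrt{\sigma_i}\,u_i$, $i\in S$, for orthonormal eigenvectors $u_i$ of $\Sigma$.

Since $K$ is compact, $\Phi$ attains its minimum over $U$, necessarily at a critical point. The displayed value is smallest exactly when $S$ selects the $r$ largest eigenvalues. Any mean and any covariance of rank $r$ can be realized by $r+1$ particles, so (A2) proves the claim about $\widetilde{\mathcal F}$.

### Appendix C.3. Convergence of the Spectrum

By (A3) and compactness, there is an $a>0$ with $\langle\nabla\Phi,V\rangle\le-2a\|V\|^2$ on $K$. The field $V$ is bounded on $K$, and the Hessian of $\Phi$ is bounded on a compact neighborhood of $K$ in $U$. Taylor's formula therefore gives an $\eta_*>0$ such that, for all $Z\in K$ and $0<\eta\le\eta_*$,

$$Z+\eta V\in U,\qquad\Phi(Z+\eta V)\le\Phi(Z)-a\eta\|V\|^2 .$$

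So the iterates stay in $K$, and $\sum_n\eta_n\|V_n\|^2<\infty$, where $V_n=V(Z_n)$. If $\ell$ is a Lipschitz constant of the polynomial map $V$ on $K$, then

$$\big|\,\|V_{n+1}\|^2-\|V_n\|^2\big|\le\ell(2+\ell\eta_*)\,\eta_n\|V_n\|^2 .$$

The right side is summable, so $\|V_n\|^2$ converges. Its limit is zero because $\sum\eta_n=\infty$.

Every limit point of $(Z_n)$ is therefore critical. By Appendix C.2, the ordered spectra of the matrices $G_n$ form a bounded sequence with finitely many limit points. Its increments tend to zero, because $Z_{n+1}-Z_n\to0$ and the ordered spectrum is uniformly continuous on $K$. Such a sequence converges, and its limit has the required form.

In continuous time, $\dot Z=V(Z)$ gives $\dot\Phi\le-2a\|V\|^2$ and $\big|\frac{d}{dt}\|V\|^2\big|\le2\ell\|V\|^2$. The same argument applies with integrals in place of sums. □
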